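# One Newton Agent Can Give Hybrid Diffusion Networks Arbitrary Dynamics on Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies diffusion learning in which some agents take Newton steps on their own costs while the others take gradient or stochastic gradient steps. Such mixtures have been claimed to settle near the minimizer for small step-sizes. We show that they can instead reproduce arbitrary smooth dynamics. Fix a primitive combination matrix, the step-size ratios, and at least one agent of each kind. For every smooth vector field pointing into the unit ball of $\mathbb R^n$, we construct costs on $\mathbb R^{2n+1}$ whose Hessians are arbitrarily close to the identity. The small-step limit of the network then has a globally attracting disc on which it follows the field exactly, at reduced speed. Only the cost of one Newton agent depends on the field. For small step-sizes $\mu$, the iterates eventually track the prescribed orbits over windows of $O(1/\mu)$ iterations with mean-square error $O(\mu)$. In dimension at least $5n$, a locally attracting copy of the field can be created at any equilibrium of such a network by arbitrarily $C^2$-small changes of its smooth, strongly convex costs. These results allow Levenberg–Marquardt and cubic regularization. Without cubic regularization, we also prove an approximate, local and noise-free version for regularized logistic regression.

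**INDEX TERMS** Distributed optimization, diffusion strategy, heterogeneous networks, Newton's method, invariant manifolds, stability analysis, universality.

## I. INTRODUCTION

The devices in a learning network rarely have equal computational resources. It is therefore natural to let each device run the best method it can afford, and to couple the devices by averaging their iterates. When all agents use gradients, this diffusion strategy is well understood: for strongly convex costs, it approaches the minimizer of a weighted aggregate cost with mean-square error $O(\mu)$ [2]. Nassralla, Akl, and Dawy [1] proposed the hybrid strategy in which capable agents use Newton-type steps, and stated the same guarantee for it. Their underlying question is whether methods that are reliable separately remain reliable when they cooperate.

Several works indicate that care is needed. Agent-dependent preconditioners can move the limit point away from the minimizer [3], [4], and recent federated methods are designed to reduce this mismatch [5], [6]. Averaged local updates need not form a gradient field [7]. Newton's flow can fail to converge on convex functions that are not strongly convex [8]. On the positive side, convergent schemes have been built with dual variables [9] or by applying local inverse Hessians to the aggregate gradient [10]. These results leave open whether the uncorrected hybrid strategy at least converges to some biased point when the costs are well conditioned and similar.

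The main contribution of this paper is a negative answer in a strong form. A single Newton agent can make the small-step limit of the network follow any prescribed smooth flow on a globally attracting disc, even when all Hessians are almost the identity. In sufficiently high dimension, locally attracting copies of the flow occur arbitrarily $C^2$-close to every hybrid problem that has an equilibrium. Consequently, no strict bounds on condition numbers, gradient dissimilarity, or Hessian dissimilarity can guarantee convergence there. To our knowledge, these are the first universality results for diffusion learning on strongly convex costs.

Results of this type have a history in other areas. They include the Sonnenschein–Mantel–Debreu theorem on aggregate demand [11], Smale's construction of competing species with arbitrary attracting dynamics [12], and universality theorems for learning in games [13] and potential wells [14]. We follow the general plan of creating neutral directions and then prescribing a slow field on them, as in [15]. The difficulty here is that an arbitrary vector field must be encoded in one scalar function, whose gradient and Hessian cannot be chosen independently. We resolve it with a device from Nash's embedding theorem [16], which turns the differential constraint into linear algebra.

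Section II describes the model. Section III states the theorems, whose proofs appear in the appendices. Section IV presents case studies, and Section V concludes.

## II. PROBLEM FORMULATION

Consider $N$ agents with costs $J_k:\mathbb R^M\to\mathbb R$. The combination matrix $A=[a_{lk}]$ is left stochastic and primitive, with Perron vector $p$, so that $Ap=p$ and $\sum_kp_k=1$. Agent $k$ uses the step-size $\mu\tau_k$, where $\tau_k>0$ is fixed, and runs

$$
\begin{cases}
\psi_{k,i-1}=\sum_l a_{lk}w_{l,i-1},\\
w_{k,i}=\psi_{k,i-1}-\mu\tau_k\,[\,U_k(\psi_{k,i-1})+s_{k,i}\,].
\end{cases}\tag{1}
$$

*Assumption 1 (Costs):* Each $J_k$ is $C^\infty$ and strongly convex, and its Hessian is bounded. ■

*Assumption 2 (Gradient Noise):* Given the past $\mathcal F_{i-1}$, the noise $s_{k,i}$ has mean zero and second moment at most $\sigma^2(1+\|\psi_{k,i-1}\|^2)$. ■

Both assumptions are in force throughout, and all costs that we construct satisfy Assumption 1.

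### A. GRADIENT AGENTS AND NEWTON AGENTS

A *gradient agent* uses $U_k=\nabla J_k$. A *Newton agent* uses the unique solution $U=U_k(w)$ of

$$
\nabla^2J_k(w)\,U+r_k(U)=\nabla J_k(w),\qquad r_k(U)=(\lambda_k+\beta_k\|U\|)\,U,\tag{2}
$$

where $\lambda_k,\beta_k\ge0$. The choice $\lambda_k=\beta_k=0$ is the Newton step of [1]. Taking $\lambda_k>0$ gives the Levenberg–Marquardt step, and $\beta_k>0$ gives cubic regularization [17]. The Jacobian $Dr_k$ is symmetric and positive semidefinite. By the implicit function theorem, $U_k$ is $C^1$, and it is $C^\infty$ wherever $\beta_k=0$ or $\nabla J_k\ne0$.

A network is *hybrid* if it has at least one agent of each kind. Agent 1 is always a Newton agent. Fixing a network means fixing $A$, the agent types, and the numbers $\tau_k,\lambda_k,\beta_k$.

### B. THE NETWORK DRIFT

Let $q_k=p_k\tau_k$. As $\mu\to0$, the centroid $\bar w_i=\sum_kp_kw_{k,i}$ follows, on the time scale $t=\mu i$, the equation

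$$
\dot w=-F(w),\qquad F=\sum_{k=1}^Nq_kU_k.\tag{3}
$$

We call $F$ the *drift*, and we write $R=F-q_1U_1$ for the contribution of the other agents.

Equation (3) is well behaved in the most familiar cases. If all costs coincide, as in the experiments of [1], the common cost decreases along solutions. If all costs are quadratic and all $\beta_k=0$, then $F$ is the gradient of a strongly convex quadratic. Finally, if $\beta_1=0$ and $R(w)=aw$ for a scalar $a$, then for every $J_1$,

$$
(\nabla^2J_1+\lambda_1I)F=\nabla\Big[q_1J_1+a\,(w^T\nabla J_1-J_1)+\tfrac{a\lambda_1}{2}\|w\|^2\Big].\tag{4}
$$

In this last case (3) is a Riemannian gradient flow and has no nonconstant periodic orbit. Some condition on $R$ is therefore necessary for universality.

### C. REALIZATION OF A VECTOR FIELD

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. A *target field* is a $C^\infty$ field $V$ on $\mathbb R^n$ with $x^TV(x)<0$ for $\|x\|=1$. Its flow $\Phi_t$ maps $\mathbb B$ into itself for $t\ge0$. Nothing is assumed about $V$ inside the ball.

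*Definition 1 (Realization):* The drift *realizes* $V$ if there are a speed $\delta>0$ and an injective affine map $\iota:\mathbb R^n\to\mathbb R^M$, with disc $\mathcal D=\iota(\mathbb B)$, such that the following hold.

(a) For all $x\in\mathbb B$, $F(\iota(x))=-\delta\,D\iota\,V(x)$. Thus $\iota(\Phi_{\delta t}(x))$ solves (3).

(b) There is a function $\mathcal L$ on $\mathbb R^M$ with Lipschitz gradient, bounded above and below by positive multiples of $\operatorname{dist}(\cdot,\mathcal D)^2$, such that for some $c>0$,

$$
\nabla\mathcal L^TF\ge c\,\mathcal L\quad\text{in a neighborhood of }\mathcal D.\tag{5}
$$

(c) Every solution of (3) that tends to $\mathcal D$ approaches, exponentially fast, a solution that eventually lies in $\mathcal D$.

The realization is *global* if (5) holds on all of $\mathbb R^M$. ■

## III. UNIVERSALITY ANALYSIS

We first state exact results for the drift and then transfer them to recursion (1).

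### A. UNIVERSALITY OF THE DRIFT

#### 1) THEOREM 1: GLOBAL UNIVERSALITY

Fix a hybrid network, $M\ge2n+1$, and $0<\varepsilon\le1/2$. For every target field $V$ on $\mathbb R^n$, there are costs with

$$
\sup_w\|\nabla^2J_k(w)-I\|\le\varepsilon,\qquad\|\nabla J_k(0)\|\le\varepsilon,\qquad k=1,\dots,N,\tag{6}
$$

whose drift realizes $V$ globally. The costs $J_2,\dots,J_N$ are quadratic and do not depend on $V$. The cost $J_1$ is quadratic outside a compact set, and every $U_k$ is globally Lipschitz.

*Proof:* See Appendix B.

The main step is the following result, in which the other agents' costs are given and remain unchanged.

#### 2) THEOREM 2: REALIZATION BY PERTURBING ONE AGENT

Suppose that $F(w^\star)=0$ and that $R$ is $C^\infty$ near $w^\star$. Put

$$
u=U_1(w^\star),\qquad Q=DR(w^\star),\qquad B=\nabla^2J_1(w^\star)+Dr_1(u).
$$

Assume that some $E\in\mathbb R^{M\times n}$ satisfies

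$$
\operatorname{rank}[\,E,\ QE,\ u\,]=2n+1,\qquad E^TBQE\text{ is symmetric}.\tag{7}
$$

Such an $E$ exists whenever $u\neq0$ and $\operatorname{rank}(Q-tI)\ge5n-2$ for all real $t$.

Then, for every target field $V$ on $\mathbb R^n$, there is a constant $C$ with the following property. For all sufficiently small $\delta>0$, there is a $C^\infty$ function $\Delta$, supported within distance $C\delta$ of $w^\star$, such that

$$
\sup_w\|\nabla^j\Delta(w)\|\le C\delta^{3-j},\qquad j=0,1,2,3,\tag{8}
$$

and replacing $J_1$ by $J_1+\Delta$ makes the drift realize $V$. The speed is $\delta$, and the disc is centered at $w^\star$ with diameter of order $\delta$. The realization is global if, for some $c',C'>0$ and all $w$, the original drift satisfies

$$
(w-w^\star)^TBF(w)\ge c'\|w-w^\star\|^2,\qquad\|F(w)\|\le C'\|w-w^\star\|.\tag{9}
$$

*Proof:* See Appendix A.

#### 3) THEOREM 3: DENSITY, AND COSTS WITH A COMMON MINIMIZER

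Fix a hybrid network and a target field $V$ on $\mathbb R^n$.

(i) Let $M\ge5n$, and take any costs whose drift has a zero. There are smooth, compactly supported perturbations of these costs, arbitrarily small in the $C^2$ norm, after which the drift realizes $V$ on a disc centered at that zero.

(ii) Let $M\ge2n+2$, and let agent 1 be the only Newton agent, with $\lambda_1=\beta_1=0$. There are costs that are all minimized at the origin and satisfy $\nu I\preceq\nabla^2J_k\preceq14\nu I$ for some $\nu>0$, whose drift realizes $V$ on a disc that does not contain the origin.

*Proof:* See Appendix B.

Call a condition on the costs *robust* if, whenever it holds, it survives all sufficiently $C^2$-small smooth perturbations with compact support. For $M\ge10$, no satisfiable robust condition implies that all solutions of (3) converge. Indeed, take costs satisfying the condition. If their drift has no zero, then no solution converges. Otherwise, part (i) with $n=2$ creates a periodic orbit without violating the condition.

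### B. BEHAVIOR OF THE DIFFUSION RECURSION

Given $\iota$, let $x_i\in\mathbb B$ be the point for which $\iota(x_i)$ is closest to $\bar w_i$.

#### 1) THEOREM 4: MEAN-SQUARE TRACKING OF THE PRESCRIBED ORBITS

Suppose that the drift realizes $V$ globally and that every $U_k$ is globally Lipschitz, as in Theorem 1. There are $\mu_o,c>0$, and for each $T>0$ a constant $C_T$, such that

$$
\mathbf E\big\|w_{k,i+j}-\iota(\Phi_{\delta\mu j}(x_i))\big\|^2\le C_T\big[\mu+(1-c\mu)^i\,d_0^2\big]\tag{10}
$$

for all $\mu<\mu_o$, all deterministic initial states, all $k$ and $i$, and $0\le j\le T/\mu$. Here $d_0=\max_k\|w_{k,0}-\iota(x_0)\|$.

If there is no gradient noise and $d_0$ is below a positive threshold independent of $\mu$, then (10) holds for any realization, without the global assumptions.

*Proof:* See Appendix C.

For the fully connected choice $a_{lk}=p_l$ without noise, the correspondence is exact: on $\mathcal D$, the centroid performs the Euler iteration $x\mapsto x+\mu\delta V(x)$.

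#### 2) THEOREM 5: LOGISTIC REGRESSION

Fix a hybrid network with all $\beta_k=0$ and no gradient noise. Let $V$ be a target field on $\mathbb R^n$, let $M\ge2n+2$, and let $T,\varepsilon>0$. There are finite data sets defining costs

$$
J_k(w)=\frac\rho2\|w\|^2+\frac1L\sum_{l=1}^{L}\log\big(1+e^{-\gamma_{k,l}h_{k,l}^Tw}\big),\qquad\gamma_{k,l}\in\{\pm1\},\quad\rho=\tfrac14,\tag{11}
$$

an injective affine map $\iota$, a speed $\delta>0$, and a nonempty open set of initial states from which, for all sufficiently small $\mu$,

$$
\limsup_{i\to\infty}\ \max_{k,\ 0\le j\le T/(\delta\mu)}\big\|w_{k,i+j}-\iota(\Phi_{\delta\mu j}(x_i))\big\|\le\varepsilon\operatorname{diam}\iota(\mathbb B).\tag{12}
$$

*Proof:* See Appendix D.

## IV. CASE STUDIES

The examples below follow from the theorems and need only one Newton agent and one gradient agent.

### A. PERSISTENT OSCILLATION

Take $M=5$ and

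$$
V(x)=\big(\tfrac14-\|x\|^2\big)x+(-x^{(2)},x^{(1)}),\qquad x\in\mathbb R^2.
$$

The circle of radius $1/2$ is a periodic orbit. Near it, one revolution reduces the distance to the circle by a factor smaller than $1/2$.

Use the costs of Theorem 1 without noise, and start all agents at one point on the image of this circle. Applying (10) to successive revolutions shows that the agents stay within $O(\sqrt\mu)$ of that image and circulate forever. Hence there is a constant $c>0$ such that, for all small $\mu$,

$$
\limsup_{i\to\infty}\|w_{k,i}-w\|\ge c\qquad\text{for every }w\in\mathbb R^5.\tag{13}
$$

Theorems 1–3 of [1] therefore fail as stated, and they cannot be repaired by replacing the minimizer with a biased limit point. In the proof given there, a forcing term of order $\mu$ in equation (98) is absent from equation (100).

### B. CHAOS AND COMPUTATION

The Lorenz field [18] points into a sufficiently large ball, so it becomes a target field after an affine change of variables. Theorem 1 gives costs on $\mathbb R^7$, with condition numbers arbitrarily close to one, for which every solution of (3) approaches a slowed Lorenz orbit.

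More generally, a smooth flow on a closed manifold can be embedded in the interior of a ball and extended to a target field. Tao [14] constructs such a flow for which the halting of a Turing machine on a given input is equivalent to an associated trajectory entering an open set. Equation (3) can thus be Turing complete in the same sense. This statement concerns the exact flow, not the noisy recursion.

### C. SIZE OF THE EFFECT

In Theorem 1, the disc is small compared with the distances between the individual minimizers, but its size does not depend on $\mu$. When all $\beta_k=0$, replacing every $J_k(w)$ by $a^2J_k(w/a)$ enlarges the whole picture by any factor $a$ and preserves the Hessian bounds. In Theorem 3(ii), the agents agree exactly on the solution and can still remain far from it.

## V. CONCLUSION

This work showed that averaging Newton and gradient steps on strongly convex costs can produce any smooth dynamics on an attracting disc, given enough dimensions. One Newton agent suffices, and regularizing its step as in (2) does not remove the effect. In dimension at least ten, a convergence theory for this strategy must therefore use conditions that are not robust in $C^2$, such as identical costs or quantitative bounds on third derivatives. The alternative is to change the algorithm, as in [9], [10]. Our costs depend on the weights $q_k$, and our analysis does not cover quasi-Newton memory or line searches. These extensions, and the smallest dimension needed for universality, remain open.

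## APPENDIX A
## REALIZATION BY PERTURBING ONE AGENT

Translate so that $w^\star=0$. Differentiating (2) gives

$$
B\,DU_1(0)=\nabla^2J_1(0)-\nabla^3J_1(0)[u],
$$

which is symmetric. Hence

$$
B\,DF(0)=K+\Omega,\tag{14}
$$

where $K$ is symmetric and $\Omega$ is the antisymmetric part of $BQ$. The second condition in (7) says that $E^T\Omega E=0$.

### A. CHOICE OF THE SUBSPACE

We first prove the sufficient condition for (7). Suppose that $j<n$ columns $e_1,\dots,e_j$ have been chosen so that $e_a^T\Omega e_b=0$ and the space $\mathcal W=\operatorname{span}\{u,e_a,Qe_a:a\le j\}$ has dimension $2j+1$. The space

$$
\mathcal Z=\{e\perp\mathcal W:\ e^T\Omega e_a=0\text{ for all }a\le j\}
$$

has codimension at most $3j+1$.

Suppose that $Qe\in\mathcal W+\mathbb Re$ for all $e\in\mathcal Z$. Then every nonzero vector of $\mathcal Z$ is an eigenvector of $Q$ followed by the projection onto $\mathcal W^\perp$, so these vectors share one eigenvalue $t$. This gives $(Q-tI)\mathcal Z\subset\mathcal W$ and $\operatorname{rank}(Q-tI)\le5j+2\le5n-3$, a contradiction. Some $e\in\mathcal Z$ therefore has $Qe\notin\mathcal W+\mathbb Re$, and we take it as the next column.

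Now let $E$ satisfy (7). Replacing it by $E(E^TBE)^{-1/2}$ preserves (7) and gives $E^TBE=I$. For $v\in\mathbb R^M$, write

$$
|v|^2=v^TBv,\qquad x=E^TBv,\qquad y=v-Ex.
$$

Then $E^TBy=0$ and $|v|^2=\|x\|^2+|y|^2$. By modifying $V$ outside $\mathbb B$, we may assume that $x^TV(x)<0$ for all $\|x\|\ge1$ and that $V(x)=-x$ for large $x$.

### B. A MODEL FIELD WITH A DISC OF EQUILIBRIA

Choose $m\ge2$ such that $2|y^T\Omega Ex|\le(m/2-1)|v|^2$ for all $v$. Let $\alpha$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[\sqrt2,\infty)$. Define $\theta$ by $\theta(0)=0$ and $\nabla\theta(x)=m\,\alpha(\|x\|)x$, and put

$$
P_0(v)=\theta(x)+\tfrac m2|y|^2-y^T\Omega Ex.
$$

If $|v|\ge2$, then either $|y|^2\ge|v|^2/2$ or $\|x\|^2\ge|v|^2/2\ge2$. In both cases,

$$
v^T\nabla P_0(v)=m\,\alpha(\|x\|)\|x\|^2+m|y|^2-2y^T\Omega Ex\ge|v|^2.\tag{15}
$$

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a parameter $\Lambda_1>0$, set $\chi(v)=\chi_0(\Lambda_1^{-1}\log(|v|/4))$ and define

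$$
P=\chi P_0+(1-\chi)\tfrac12v^TKv,\qquad G(v)=B^{-1}\big(\Omega v+\nabla P(v)\big).
$$

The function $f=(\frac12v^TKv-P)/q_1$ is smooth and compactly supported. By (14),

$$
G(v)=DF(0)v-q_1B^{-1}\nabla f(v).\tag{16}
$$

Since $E^T\Omega E=0$, the gradient of $y^T\Omega Ex$ with respect to $v$ is $\Omega Ex-BEE^T\Omega y$. For $|v|\le4$, we therefore have

$$
G(v)=E\nabla\theta(x)+my+B^{-1}\Omega y+EE^T\Omega y,
$$

and in particular

$$
G(Ex)=E\nabla\theta(x),\qquad y^TBG(v)=m|y|^2.\tag{17}
$$

Also, $v^TBG=v^T\nabla P$, so (15) gives, with $c_0=1$,

$$
v^TBG(v)\ge c_0|v|^2\qquad\text{for }2\le|v|\le4.\tag{18}
$$

Under (9), $K$ is positive definite. Moreover, $v^T\nabla\chi=O(1/\Lambda_1)$ and $P_0-\frac12v^TKv=O(|v|^2)$. For large $\Lambda_1$, inequality (18) then holds for all $|v|\ge2$ with some $c_0>0$. We fix $\Lambda_1$ accordingly.

### C. FIRST-ORDER EFFECT OF A PERTURBATION

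Let $\phi(v,\delta)$ be smooth, and add $\Delta(w)=\delta^3\phi(w/\delta,\delta)$ to $J_1$. At $w=\delta v$, equation (2) becomes $\mathcal E_\phi(v,U,\delta)=0$, where

$$
\mathcal E_\phi=\big[\nabla^2J_1(\delta v)+\delta\nabla^2\phi\big]U+r_1(U)-\nabla J_1(\delta v)-\delta^2\nabla\phi.\tag{19}
$$

Derivatives of $\phi$ are taken in $v$. At $\delta=0$, the solution is $U=u\ne0$ and $\partial_U\mathcal E_\phi=B$. For $v$ in any compact set and small $|\delta|$, the solution is therefore smooth in $(v,\delta)$, with

$$
\partial_\delta U\big|_{\delta=0}=DU_1(0)v-B^{-1}\nabla^2\phi(v,0)\,u.
$$

Let $\widetilde F$ be the perturbed drift, and set $F_\delta(v)=\widetilde F(\delta v)/\delta$. Equation (3) becomes $\dot v=-F_\delta(v)$. The numerator $\widetilde F(\delta v)$ is smooth in $(v,\delta)$ and vanishes at $\delta=0$. Hence, with all derivatives on compact sets,

$$
F_\delta(v)\longrightarrow F_0(v)=DF(0)v-q_1B^{-1}\nabla\partial_u\phi(v,0),\tag{20}
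$$

where $\partial_u=u^T\nabla$.

Choose a linear functional $z$ with $z(u)=1$, put $\pi v=v-z(v)u$, and define

$$
\phi^0(v)=\int_0^{z(v)}f(\pi v+tu)\,dt.
$$

Then $\partial_u\phi^0=f$. By (16) and (20), the limit field produced by $\phi^0$ is $G$.

### D. EXACT CORRECTION ALONG THE DISC

Let $W=-\nabla\theta+\delta V$. We want

$$
F_\delta(Ex)=-EW(x)\qquad\text{for }\|x\|\le3.\tag{21}
$$

Equivalently, the direction of agent 1 at $\delta Ex$ must be

$$
\widehat U(x,\delta)=-\frac{R(\delta Ex)+\delta EW(x)}{q_1}=u+\delta Z(x,\delta).
$$

Here $Z$ is smooth because $R(0)=-q_1u$, and

$$
Z(x,0)=\big(E\nabla\theta(x)-QEx\big)/q_1.
$$

For $\|x\|\le4$, the direction produced by $\phi^0$ is $u+\delta(G(Ex)-QEx)/q_1+O(\delta^2)$. By (17), it agrees with $\widehat U$ to first order in $\delta$. Thus

$$
\mathcal E_{\phi^0}(Ex,\widehat U,\delta)=-\delta^2g(x,\delta)
$$

for a smooth function $g$. By (19), it suffices to add a function $\phi^1$ satisfying

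$$
\nabla^2\phi^1\,\widehat U=\delta\,(g+\nabla\phi^1)\qquad\text{at }v=Ex.\tag{22}
$$

In the rest of this step, $D$ denotes differentiation in $x$. By (7), the matrix $[E,DZ,\widehat U]$ has full column rank at $\delta=0$, and hence for small $\delta$, uniformly on $\|x\|\le4$. Let $\xi(x,\delta)\in\mathbb R^M$ be the least-norm solution of

$$
E^T\xi=0,\qquad(DZ)^T\xi=-E^Tg,\qquad\widehat U^T\xi=0.\tag{23}
$$

It is smooth in $(x,\delta)$. Differentiating the first and third equations and using the second gives

$$
E^TD\xi=0,\qquad(D\xi)^T\widehat U=-\delta(DZ)^T\xi=\delta E^Tg.\tag{24}
$$

This is Nash's device: the algebraic system (23) solves the differential equation in (24).

Choose $X\in\mathbb R^{n\times M}$ with $XE=I$ and $Xu=0$, and let $\Pi=I-EX$. Put

$$
a=\Pi\widehat U,\qquad b=\Pi^Tg+\xi-(D\xi)XZ,\qquad
\Gamma=\frac{ba^T+ab^T}{\|a\|^2}-\frac{(a^Tb)\,aa^T}{\|a\|^4}.
$$

At $\delta=0$ we have $a=u\ne0$, so $\Gamma$ is smooth for small $\delta$. It is symmetric and satisfies $\Gamma a=b$. Since $E^T$ annihilates $\xi$, $D\xi$ and $b$, the matrix $\Pi^T$ fixes all three. For $\|Xv\|<4$, define

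$$
\phi^1(v,\delta)=\xi(Xv,\delta)^T\Pi v+\tfrac\delta2(\Pi v)^T\,\Gamma(Xv,\delta)\,\Pi v.\tag{25}
$$

At $v=Ex$ we have $Xv=x$ and $\Pi v=0$, so

$$
\nabla\phi^1=\xi,\qquad\nabla^2\phi^1=(D\xi)X+X^T(D\xi)^T+\delta\,\Pi^T\Gamma\Pi.
$$

Using $X\widehat U=\delta XZ$ and (24), we obtain

$$
\nabla^2\phi^1\,\widehat U=\delta\big[(D\xi)XZ+X^TE^Tg+b\big]=\delta(g+\xi),
$$

which is (22). Moreover, $Xu=0$ and (23) give

$$
\partial_u\phi^1(v,0)=\xi(Xv,0)^Tu=0.\tag{26}
$$

The correction therefore leaves the limit field (20) unchanged.

### E. LOCALIZATION

Note that $Xv=X\pi v$. Choose a smooth cutoff $\chi_1$ that depends only on $\pi v$, is compactly supported in that variable within $\{\|Xv\|<4\}$, and equals $1$ near $\{Ex:\|x\|\le3\}$. Let $\chi_2\in C_c^\infty(\mathbb R)$ equal $1$ on $[-1,1]$. Set

$$
\phi=\chi_2(z(v)/\Lambda_2)\,(\phi^0+\chi_1\phi^1),
$$

where $\Lambda_2$ is large enough that $|z|<\Lambda_2$ on the support of $f$ and on $\{|v|\le4\}$.

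This function is smooth in $(v,\delta)$, and its support in $v$ lies in a fixed compact set. This proves (8) and the support claim. It also shows that Assumption 1 is preserved for small $\delta$. The cutoffs do not affect (21), and $W=\delta V$ on $\mathbb B$. Hence Definition 1(a) holds with $\iota(x)=\delta Ex$.

Let $\Psi=\phi^0+\chi_1\phi^1(\cdot,0)$. By (26), its second term depends only on $\pi v$. Thus $\Psi$ and $\nabla\Psi$ are bounded on $\mathbb R^M$, and

$$
\partial_u\phi(\cdot,0)=f+\Lambda_2^{-1}\chi_2'(z/\Lambda_2)\,\Psi.
$$

Consequently, $F_0=G$ on $\{|v|\le4\}$ and $F_0=G+O(1/\Lambda_2)$ uniformly. Under (9), we fix $\Lambda_2$ so large that $v^TBF_0\ge\frac12c_0|v|^2$ for all $|v|\ge2$.

### F. ATTRACTION

On $\{|v|\le3\}$, the difference $F_\delta-G$ tends to zero in $C^1$. By (17) and (21), its value at $Ex$ lies in the range of $E$. The mean value theorem between $Ex$ and $v$ then gives, for small $\delta$ and $|v|\le3$,

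$$
y^TBF_\delta(v)\ge|y|^2,\qquad E^TBF_\delta(v)=-W(x)+O(|y|).\tag{27}
$$

By (18), there is also $c_1>0$ such that

$$
v^TBF_\delta(v)\ge c_1|v|^2\qquad\text{for }2\le|v|\le3.\tag{28}
$$

Under (9), inequality (28) holds for all $|v|\ge2$. This follows from uniform convergence on the fixed compact set containing the support of $\phi$, and from (9) outside it.

Fix a small $\delta$, and put $d=(\|x\|-1)_+$. On $1\le\|x\|\le3$, we have $x^TW(x)\le-c_2\|x\|$ for some $c_2>0$. Along solutions in $\{|v|\le3\}$, where $d\le2$, it follows that

$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}\,d^2&\le2d(-c_2+C|y|)\le-\tfrac{c_2}2d^2+C''|y|^2,\\
\tfrac{\mathrm d}{\mathrm dt}\,|y|^2&\le-2|y|^2,\\
\tfrac{\mathrm d}{\mathrm dt}\,(|v|-2)_+^2&\le-2c_1|v|\,(|v|-2)_+.
\end{aligned}
$$

Define

$$
\mathcal L=d^2+C_1|y|^2+C_2(|v|-2)_+^2.
$$

Each term is a multiple of a squared distance to a convex set, so $\nabla\mathcal L$ is Lipschitz. The squared distance to $E\mathbb B$ in the norm $|\cdot|$ is $d^2+|y|^2$, and it dominates $(|v|-2)_+^2$. Thus $\mathcal L$ is comparable to that squared distance.

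For large $C_1$, the displayed inequalities give (5) on $\{|v|\le3\}$. Under (9), the third inequality remains valid for $|v|\ge3$, where its right side is at most $-\frac23c_1|v|^2$. The first two derivatives are $O(|v|^2)$ there. A large $C_2$ therefore gives (5) everywhere. This proves (b) and the global claim.

Finally, consider a solution that tends to the disc. By (27), $|y(t)|=O(e^{-t})$. The field $W$ points strictly inward on a shell around the unit sphere, so $x(t)$ eventually stays in a ball of radius less than one. There,

$$
\dot x=\delta V(x)+O(e^{-t}).
$$

Let $\ell$ be the global Lipschitz constant of $V$, and take $\delta<1/(4\ell)$. The derivative of $\Phi_{-\delta t}(x(t))$ is $O(e^{-(1-\delta\ell)t})$, so this quantity converges at the same rate to some $x_\infty$. Hence

$$
\|x(t)-\Phi_{\delta t}(x_\infty)\|=O(e^{-(1-2\delta\ell)t}).
$$

The orbit of $x_\infty$ therefore eventually lies in $\mathbb B$, which proves (c). ■

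## APPENDIX B
## GLOBAL UNIVERSALITY AND DENSITY

In this appendix, $e_1,\dots,e_M$ is the standard basis. Let $S$ be the symmetric matrix that exchanges $e_j$ and $e_{n+j}$ for $j\le n$ and annihilates the other basis vectors.

### A. PROOF OF THEOREM 1

For a small $\zeta>0$, give every Newton agent the cost $\frac12\|w\|^2+\zeta e_M^Tw$. Its direction is

$$
U_k(w)=(\mathrm{id}+r_k)^{-1}(w+\zeta e_M).
$$

Since $r_k$ is monotone, $U_k$ is monotone and 1-Lipschitz. Moreover, $U_k(0)=u_ke_M$ with $0<u_k\le\zeta$. Give every gradient agent the cost

$$
\tfrac12w^T(I+\varepsilon S)w-\zeta'e_M^Tw,\qquad\zeta'=\frac1{q_G}\sum_{k\text{ Newton}}q_ku_k,
$$

where $q_G>0$ is the sum of $q_k$ over the gradient agents. Then $F(0)=0$, and $R$ is smooth near the origin.

The matrix $B$ and the Jacobians $DU_k(0)$ of the Newton agents act as scalars on $e_M^\perp$. For $E=[e_1,\dots,e_n]$, there is therefore a scalar $a$ such that

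$$
QE=aE+\varepsilon q_G[e_{n+1},\dots,e_{2n}].
$$

Since $M\ge2n+1$, condition (7) holds.

The drift is strongly monotone with constant $q_G/2$ and Lipschitz with constant $\frac32\sum_kq_k$, for every $\zeta$. Also, $B\to(1+\lambda_1)I$ as $\zeta\to0$. We can thus fix $\zeta$ so that (9) holds and $\zeta,\zeta'\le\varepsilon/2$.

Apply Theorem 2. For small $\delta$, (8) gives (6). The new $U_1$ is $C^1$ and is unchanged outside a compact set, so it is globally Lipschitz. ■

### B. PROOF OF THEOREM 3(i)

Let $F(w^\star)=0$. Each preliminary perturbation below is multiplied by a fixed smooth cutoff that has compact support and equals $1$ near $w^\star$.

First, add small linear terms so that every Newton agent has a nonzero gradient at $w^\star$. Cancel the resulting small change in $F(w^\star)$ with a linear term at one gradient agent $k$. Now $u\ne0$ and $R$ is smooth near $w^\star$.

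Next, add $\frac t2(w-w^\star)^TY(w-w^\star)$ to $J_k$, where $Y=\operatorname{diag}(1,\dots,M)$. This preserves the zero and replaces $Q$ by $Q+tq_kY$. The discriminant of the characteristic polynomial of this matrix is a nonzero polynomial in $t$, because $Y$ has distinct eigenvalues. For arbitrarily small $t$, the new $Q$ therefore has distinct eigenvalues. Every real shift of it then has rank at least $M-1\ge5n-2$, and Theorem 2 applies. ■

### C. PROOF OF THEOREM 3(ii)

Let $\kappa_0=\tan^2 75^\circ=7+4\sqrt3<14$. The matrix $\operatorname{diag}(1,\kappa_0)$ turns the vector $(\sqrt{\kappa_0},1)$ through $60^\circ$. After an orthogonal conjugation, it can turn any given nonzero planar vector through $60^\circ$ in either direction. The same is true of its inverse.

Let $w^\star=e_M$. On the plane spanned by $e_{M-1}$ and $e_M$, choose symmetric matrices $H_a,H_b,H_c$ with eigenvalues $1$ and $\kappa_0$ such that:

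- $H_a$ turns $w^\star$ through $60^\circ$;
- $H_b^{-1}$ turns $H_aw^\star$ through a further $60^\circ$;
- $H_c$ turns $w^\star$ through $-60^\circ$.

Then $H_b^{-1}H_aw^\star$ and $H_cw^\star$ point in opposite directions. On the orthogonal complement of the plane, set $H_a=H_b=I$ and $H_c=2I+S$.

Give the gradient agents the cost $\frac12w^TH_cw$. With $v=w-w^\star$, define

$$
J_1(w)=\tfrac12w^TH_aw+\tfrac12\,\chi_0\big(1+\Lambda^{-1}\log(2\|v\|)\big)\,v^T(H_b-H_a)v.
$$

The Hessian of $J_1$ is everywhere within $O(1/\Lambda)$ of a convex combination of $H_a$ and $H_b$. For large $\Lambda$, all Hessian eigenvalues thus lie in a positive interval whose endpoints have ratio less than 14. All costs are minimized at the origin, and $U_1(w^\star)=H_b^{-1}H_aw^\star$.

Multiplying all costs by one positive constant rescales the gradient directions and leaves $U_1$ unchanged. Choose this constant so that $F(w^\star)=0$. Condition (7) holds with $E=[e_1,\dots,e_n]$. For small $\delta$, the perturbation from Theorem 2 vanishes near the origin and preserves the ratio bound 14, and its disc avoids the origin. ■

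## APPENDIX C
## MEAN-SQUARE TRACKING

Constants in this appendix do not depend on $\mu$, $i$, or the initial state. The combination step multiplies the disagreement vector $\operatorname{col}\{w_{k,i}-\bar w_i\}$ by $(A^T-\mathbb 1p^T)\otimes I_M$. This matrix has spectral radius less than one, so its operator norm is at most some $a\in(0,1)$ in a suitable norm. Let $D_i$ be the squared disagreement in that norm, and put $\mathcal L_i=\mathcal L(\bar w_i)$.

Since $Ap=p$ and the $U_k$ are Lipschitz,

$$
\bar w_{i+1}=\bar w_i-\mu\big[F(\bar w_i)+b_i+\bar s_{i+1}\big],\qquad\|b_i\|\le C\sqrt{D_i},\tag{29}
$$

where $b_i$ is $\mathcal F_i$-measurable and $\bar s_{i+1}=\sum_kq_ks_{k,i+1}$.

The squared directions and the conditional second moments of the noises are at most $C(1+\mathcal L_i+D_i)$. The inequality $(ax+y)^2\le ax^2+y^2/(1-a)$ therefore gives

$$
\mathbf E[D_{i+1}|\mathcal F_i]\le aD_i+C\mu^2(1+\mathcal L_i+D_i).
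$$

A nonnegative function with Lipschitz gradient satisfies $\|\nabla\mathcal L\|\le C\sqrt{\mathcal L}$. By (5), (29), and the zero conditional mean of the noise,

$$
\mathbf E[\mathcal L_{i+1}|\mathcal F_i]\le(1-c\mu)\mathcal L_i+C\mu\sqrt{\mathcal L_iD_i}+C\mu^2(1+\mathcal L_i+D_i).
$$

Apply Young's inequality to the square root, add the two bounds, and decrease $c$. For small $\mu$, the quantity $\Theta_i=\mathbf E(\mathcal L_i+D_i)$ satisfies

$$
\Theta_{i+1}\le(1-c\mu)\Theta_i+C\mu^2,\qquad\text{so}\qquad\Theta_i\le C\big[(1-c\mu)^id_0^2+\mu\big].\tag{30}
$$

Fix $i$, and let $\hat w_j=\iota(\Phi_{\delta\mu j}(x_i))$. This sequence is $\mathcal F_i$-measurable and stays in $\mathcal D$. By Definition 1(a),

$$
\hat w_{j+1}=\hat w_j-\mu F(\hat w_j)+O(\mu^2).
$$

Subtract this from (29) at time $i+j$, square, and take expectations. The noise cross terms vanish. With $m_j=\mathbf E\|\bar w_{i+j}-\hat w_j\|^2$, we obtain

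$$
m_{j+1}\le(1+C\mu)m_j+C\mu\,\Theta_{i+j}+C\mu^2,\qquad m_0\le C\Theta_i.\tag{31}
$$

Iterating for $j\le T/\mu$, using (30), and adding the disagreement proves (10).

Without noise, all these estimates are deterministic. Choose $\Theta^\star>0$ so small that $\Theta_i\le\Theta^\star$ places the centroid where (5) holds and all iterates in the closed unit neighborhood of $\mathcal D$. This neighborhood is compact and convex, so it contains the points $\psi_{k,i}$ and the $U_k$ are Lipschitz on it. For small $\mu$, the first inequality in (30) preserves $\Theta_i\le\Theta^\star$. Induction proves the local statement. ■

*Remark 1 (Inexact Directions):* In the noise-free case, suppose that each $U_k$ is replaced by a direction within $\eta$ of it in $C^1$ on that unit neighborhood. Then (29) holds with $\|b_i\|\le C(\sqrt{D_i}+\eta)$. This adds $C\mu\eta^2$ to the recursions in (30) and (31). For small $\eta$, the same induction gives (10) with an additional term $C_T\eta^2$, and the constants are uniform over such replacements. Only parts (a) and (b) of Definition 1 are used.

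## APPENDIX D
## LOGISTIC REGRESSION

Write $\varphi(t)=\log(1+e^t)$. Additive constants in costs are ignored. Let $J_k^0$ be the costs constructed for Theorem 1 on $\mathbb R^{M-1}$, with tolerance $1/4$ in (6).

### A. REDUCTION TO CONVEX RIDGE FUNCTIONS

We use a Fourier representation, as in [19]. Write the perturbation of agent 1 as $\Delta(w)=\int\widehat\Delta(\omega)e^{\mathrm i\omega^Tw}d\omega$. The functions $\phi(\cdot,\delta)$ have a common compact support and uniformly bounded derivatives of each order. By scaling,

$$
\int|\widehat\Delta(\omega)|\,\|\omega\|^2d\omega=O(\delta).
$$

Fix $\delta$ so small that $\Sigma=\int\omega\omega^T|\widehat\Delta(\omega)|\,d\omega\preceq I/4$. Then

$$
\Delta(w)+\tfrac12w^T\Sigma w=\int\Big[\operatorname{Re}\big(\widehat\Delta(\omega)e^{\mathrm i\omega^Tw}\big)+\tfrac12|\widehat\Delta(\omega)|(\omega^Tw)^2\Big]d\omega.\tag{32}
$$

Each integrand is a smooth convex function of $\omega^Tw$. A convex quadratic is also a sum of convex functions of linear forms, and the unperturbed costs have Hessians at least $\frac34I$. Taking Riemann sums, we conclude that every $J_k^0-\frac\rho2\|w\|^2$ is a limit, in $C^3$ on compact sets, of finite sums of such functions.

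On a compact interval, a smooth convex function equals an affine function plus $\int g(b)(t-b)_+\,db$, where $g\ge0$ is smooth and compactly supported. Replacing $(t-b)_+$ by $a^{-1}\varphi(a(t-b))$ convolves this integral with the probability density $a\varphi''(a\,\cdot)$. The result converges in $C^3$ on the interval as $a\to\infty$.

Taking Riemann sums again, we can approximate each $J_k^0$ arbitrarily well in $C^3$, on any fixed ball, by

$$
\tfrac\rho2\|w\|^2+g_k^Tw+\sum_lc_{k,l}\,\varphi(h_{k,l}^Tw+b_{k,l}),\qquad c_{k,l}>0.\tag{33}
$$

### B. REMOVAL OF OFFSETS AND WEIGHTS

Add one coordinate $t$, and consider the reference costs $J_k^0(w)+\frac\rho2(t-\Lambda)^2$. Since all $\beta_k=0$, their drift is the old drift together with a positive multiple of $t-\Lambda$ in the new coordinate. It satisfies parts (a) and (b) of Definition 1 on $\mathcal D\times\{\Lambda\}$, with the function $\mathcal L+(t-\Lambda)^2$. By translation invariance, the constants in Remark 1 do not depend on $\Lambda$.

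Fix approximations (33), and replace each offset $b_{k,l}$ by $b_{k,l}t/\Lambda$. On the unit neighborhood of $\mathcal D\times\{\Lambda\}$, the resulting $C^3$ error tends to zero as $\Lambda\to\infty$. Fix a large $\Lambda$, and from now on write $w$ for the full vector in $\mathbb R^M$.

The remaining linear term $g^Tw$, which includes $-\rho\Lambda t$, is the $C^3$ limit on compact sets of

$$
\tfrac2a\big[\varphi(a\,g^Tw)-\log2\big]\qquad\text{as }a\downarrow0.
$$

The reference costs can therefore be approximated to any $C^3$ accuracy on that neighborhood, for a suitable $\Lambda$, by costs

$$
J_k(w)=\tfrac\rho2\|w\|^2+\sum_lc_{k,l}\,\varphi(h_{k,l}^Tw)\tag{34}
$$

with positive rational coefficients.

The directions are smooth functions of the gradient and Hessian, so they are approximated in $C^1$. Apply Remark 1 with horizon $T/\delta$ and sufficiently small $\eta$. This gives (12) for the costs (34), for all small $\mu$ and all initial states with $d_0$ below a fixed threshold.

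Finally, replace each $J_k(w)$ by $a^{-2}J_k(aw)$ for a large integer $a$. This rescales all trajectories by $1/a$, so it preserves (12) with $\iota/a$ in place of $\iota$. It also preserves $\rho$ and makes each agent's coefficients sum to at most one. Write these coefficients as multiples of a common $1/L$, repeat each feature vector the corresponding number of times, and pad with zero feature vectors. Choosing any labels and adjusting the signs of the features gives the form (11). ■
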